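\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\SNR}{\mathrm{SNR}}

\title{Algebraic Diversity Without Noise Ergodicity:\\ Optimal Subspace Recovery from a Single Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
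Thornton's General Replacement Theorem asserts that the leading eigenvectors of a group-averaged outer product recover an invariant signal subspace from one observation, in white Gaussian noise and in the limit of high signal-to-noise ratio. We remove the assumption on the noise distribution and determine the optimal error for Gaussian signals. Our estimator uses the same eigenvectors in a different order. For every finite group that meets a dimension count, and every noise independent of the signal, its mean squared sine error is at most $C/\sqrt{\SNR}$, where $C$ is an absolute constant. For every transitive action on $M$ sensors and every sub-Gaussian noise, with arbitrary unknown correlations, the error is at most $(1+o(1))\ell/\theta$. Here $\theta$ is the harmonic mean of the signal-to-noise ratios of the $K$ signal directions and $\ell=\log(eM\min\{\theta,K\}/K)$. Both bounds are minimax optimal in the worst case over groups, the second including its leading constant. The new order is necessary: with the $K$ largest eigenvalues, the two errors can be of order $\SNR^{-1/3}$ and $\theta^{-1/2}$.
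\end{abstract}

\noindent\textbf{Index Terms}: Algebraic diversity, group-averaged estimator, single-observation inference, subspace estimation, minimax risk, non-Gaussian noise.

\section{Introduction}

How strong must a signal be before one observation reveals its subspace? Without symmetry no strength is enough, because one vector spans only a line. If the subspace is invariant under a group, then the whole orbit of the signal lies in it and may span it. The General Replacement Theorem of Thornton~\cite{thornton} rests on this observation. It assumes an invariant signal subspace (signal equivariance) and white Gaussian noise (noise ergodicity). It concludes that the $K$ leading eigenvectors of the group average of $\mathbf{x}\mathbf{x}^H$ approach the signal subspace at high SNR. No rate is given for the subspace.

A useful rate should not deteriorate as the array and the group grow. The obstacle is that, for a non-Abelian group, the average splits into sample covariance matrices that may have only as many samples as variables. Their signal eigenvalues reach down almost to zero. Thus at any fixed SNR a large array has no gap between signal and noise eigenvalues. We show that the subspace can still be recovered, at a rate that is uniform over groups.

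\subsection{Contributions}

\begin{enumerate}
\item \textbf{Replacement in arbitrary noise} (Theorem~\ref{thm:main}(ii)). The error is $O(\SNR^{-1/2})$ for any noise independent of the Gaussian signal. The noise may be colored, heavy-tailed or deterministic, and only its total power enters the bound.
\item \textbf{The sharp rate for transitive actions} (Theorem~\ref{thm:main}(iii)). In sub-Gaussian noise the error is at most $(\ell+O(\ell^{2/3}))/\theta$.
\item \textbf{Converse} (Theorem~\ref{thm:converse}). No estimator improves the order of the first bound or the leading constant of the second.
\item \textbf{Suboptimality of the eigenvalue order} (Proposition~\ref{prop:plain}). The estimator of~\cite{thornton} has a worse exponent in both settings.
\end{enumerate}

\subsection{Notation}

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $(\cdot)^+$ is the pseudoinverse, and $s_i(\cdot)$ is the $i$th largest singular value, taken to be zero beyond the rank. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. The letters $C,c$ denote positive absolute constants. We use without comment that $\xi\ge0$ and $\E e^{\xi}\le e^{h}$ imply $\|\xi\|_{L^3}\le C(1+h)$.

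\subsection{Organization}

Section~\ref{sec:frame} defines the model and the estimator. Section~\ref{sec:block} analyzes one isotypic block. Section~\ref{sec:main} proves the main theorem and Section~\ref{sec:opt} proves its optimality. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the scope of the results and conclude.

\subsection{Related Work}

\textbf{Covariance estimation under symmetry.} The block structure of invariant Gaussian models is classical~\cite{andersson}. Shah and Chandrasekaran~\cite{shah} bound the error of the group-averaged covariance, and Soloveychik, Trushin and Wiesel~\cite{solo} treat a robust version. The sequels~\cite{principles,shrink} to~\cite{thornton} study variance reduction and shrinkage. These results concern the covariance. With one observation and the regular representation, the covariance error is comparable to the covariance itself at every SNR, so it gives no vanishing bound on the subspace error.

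\textbf{Subspace perturbation.} Wedin's theorem~\cite{wedin} allows any noise but needs a gap. It has been sharpened for random noise~\cite{caizhang,ovw}, and principal component analysis in non-isotropic noise has been studied when the samples greatly outnumber the signal dimensions~\cite{vaswani}. Our gain comes from the randomness of the signal. It holds for fixed noise, and down to one sample per signal dimension in each block.

\textbf{Rank selection.} Dividing an eigenvalue by its remaining degrees of freedom goes back at least to Malinowski's reduced eigenvalues~\cite{malinowski}, and sequential testing of eigenvalues is standard~\cite{kn}. Our ranking adapts these ideas to compare different blocks. For the cyclic group the problem is variable selection under Hamming loss; compare~\cite{butucea}.

\textbf{Tools.} We use Wegner's spectral averaging~\cite{wegner}, the row-distance and rotation arguments of smoothed analysis~\cite{sst}, the conditioning of a Gaussian matrix on its kernel familiar from the theory of condition numbers~\cite{bc}, and Gaussian linearization of quadratic forms~\cite{hkz}. One lower bound uses invariance of a Haar prior, in the spirit of Wahl~\cite{wahl}.

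\section{Mathematical Framework}\label{sec:frame}

\subsection{Signal Model and Block Form}

Let $\rho$ be a unitary representation of a finite group $G$ on $\C^M$. We observe $\mathbf{x}(\tau)=\mathbf{s}(\tau)+\mathbf{n}(\tau)$ for $\tau=1,\dots,L$. The case of main interest is $L=1$. The signals lie in an unknown subspace $\U$ of known dimension $K\ge1$, with orthogonal projector $\mathbf{P}$. The group-averaged estimator of~\cite{thornton} is
\[
\mathbf{F}_G=\frac1{L|G|}\sum_{\tau=1}^L\sum_{g\in G}\rho(g)\mathbf{x}(\tau)\mathbf{x}(\tau)^H\rho(g)^H .
\]
The error of a $K$-dimensional estimate with projector $\hat{\mathbf{P}}$ is the mean squared sine of its principal angles with $\U$:
\[
\Err=K^{-1}\|(\mathbf{I}-\mathbf{P})\hat{\mathbf{P}}\|_F^2\in[0,1].
\]

Write $\C^M=\bigoplus_\lambda\C^{m_\lambda}\otimes\C^{d_\lambda}$, where the irreducible representation $\lambda$ has dimension $d_\lambda$ and multiplicity $m_\lambda\ge1$. The $\lambda$-component of a vector is an $m_\lambda\times d_\lambda$ matrix. Place the components of the $L$ observations side by side to form a matrix $Y_\lambda$ with $n_\lambda=Ld_\lambda$ columns. Schur orthogonality gives
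\begin{equation}\label{eq:block}
\mathbf{F}_G=\bigoplus_\lambda n_\lambda^{-1}Y_\lambda Y_\lambda^H\otimes I_{d_\lambda}.
\end{equation}

\subsection{Conditions for Subspace Recovery}

\begin{condition}[Signal Equivariance]\label{c1}
The subspace $\U$ is invariant under $\rho$. Thus $\U=\bigoplus_\lambda\U_\lambda\otimes\C^{d_\lambda}$, and $K=\sum_\lambda d_\lambda k_\lambda$ with $k_\lambda=\dim\U_\lambda$.
\end{condition}

\begin{condition}[Dimension Count]\label{c2}
For every $\lambda$, $k_\lambda\le Ld_\lambda$.
\end{condition}

\begin{remark}[The Count Is Needed]
Condition~\ref{c2} is absent from~\cite{thornton}, but the conclusion there requires it. If it fails, the noiseless $\mathbf{F}_G$ has rank less than $K$ by~\eqref{eq:block}. The trivial group with $L=1$ and $K=2<M$ is an example.
\end{remark}

\begin{remark}[Transitive Actions]\label{rem:trans}
Suppose that $G$ permutes the sensors transitively. By Frobenius reciprocity, $m_\lambda$ is the dimension of the subspace of $\C^{d_\lambda}$ fixed by a point stabilizer. Hence $m_\lambda\le d_\lambda$, and Condition~\ref{c2} holds with $L=1$ for every invariant subspace. The same is true of unitary conjugates of such actions.
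\end{remark}

\begin{definition}[Signal and Noise Classes]
The signal is \emph{matched Gaussian} if the $\mathbf{s}(\tau)$ are independent $\mathcal{CN}(\mathbf{0},\mathbf{R}_s)$ vectors, where $\mathbf{R}_s$ has range $\U$ and commutes with $\rho$. Let $\mathbf{n}\in\C^{ML}$ be the stacked noise. We set
\[
\SNR=\frac{K^2}{\Tr(\mathbf{R}_s^+)\cdot L^{-1}\E\|\mathbf{n}\|^2}.
\]
The noise is \emph{$\sigma$-sub-Gaussian} if $\E\exp(2\re\,\mathbf{v}^H\mathbf{n})\le\exp(\sigma^2\|\mathbf{v}\|^2)$ for all $\mathbf{v}$. In that case we set
\[
\theta=\frac{K}{\sigma^2\Tr(\mathbf{R}_s^+)},\qquad
\ell=\log\frac{eM\min\{\theta,K\}}{K}.
\]
\end{definition}

Circular Gaussian noise with any covariance of norm at most $\sigma^2$ is $\sigma$-sub-Gaussian. For white noise of variance $\sigma^2$ and $\mathbf{R}_s=\theta\sigma^2\mathbf{P}$, we have $\SNR=K\theta/M=\E\|\mathbf{s}\|^2/(M\sigma^2)$, as in~\cite{thornton}.

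\subsection{The Reranked Estimator}

\begin{definition}[Reranked Estimator]\label{def:est}
Fix $0<\eta\le1/2$. Let $y_{\lambda,1}\ge\dots\ge y_{\lambda,m_\lambda}$ be the eigenvalues of $Y_\lambda Y_\lambda^H$, with orthonormal eigenvectors $u_{\lambda,j}$. Give the $d_\lambda$ eigenvectors $u_{\lambda,j}\otimes e_i$ of $\mathbf{F}_G$ the score
\[
z_{\lambda,j}=\min_{1\le r\le j}\ \frac{y_{\lambda,r}}{\max\{1,\ \eta(n_\lambda-r+1)\}} .
\]
The estimate $\hat\U$ is the span of the $K$ eigenvectors of highest score, with ties going to smaller $j$.
\end{definition}

The estimator uses neither the noise level nor the signal spectrum. The choice $\eta=1/2$ gives the optimal order in both bounds below, and a smaller $\eta$ serves only to reach the optimal constant.

\section{Analysis of One Block}\label{sec:block}

Assume Conditions~\ref{c1} and~\ref{c2}, a matched Gaussian signal, and noise independent of the signal. Then $\mathbf{R}_s=\bigoplus_\lambda\Sigma_\lambda\otimes I_{d_\lambda}$. Fix $\lambda$ and omit it from the notation. Let $\theta_1,\dots,\theta_k$ be the positive eigenvalues of $\Sigma$. In an eigenbasis of $\Sigma$,
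\[
Y=\begin{pmatrix}A\\ W\end{pmatrix},\qquad A=DX,\qquad X=Z+B,\qquad B=D^{-1}W_0 .
\]
Here $D=\diag(\sqrt{\theta_i})$, the matrix $Z$ is $k\times n$ standard Gaussian, and $W_0$ and $W$ are the parts of the noise inside and outside $\U_\lambda$. Put
\[
a=m-k,\qquad b=n-k,\qquad T=\sum_{i=1}^k\theta_i^{-1}.
\]
Note that $\sum_\lambda d_\lambda T_\lambda=\Tr\mathbf{R}_s^+$. Let $P$ project onto $\U_\lambda$. The three sources of error are misses, false alarms and rotation:
\begin{gather*}
J^-(t)=\#\{j\le k:z_j\le t\},\qquad J^+(t)=\#\{j>k:z_j>t\},\\
\Delta=\sum_{j\le k}\|(I-P)u_j\|^2=\sum_{j>k}\|Pu_j\|^2\le\min\{k,a\}.
\end{gather*}

For a set $S\subseteq\{1,\dots,k\}$, let $A_S$ consist of the rows of $A$ in $S$. Almost surely its kernel has dimension $b_S=n-|S|$. Let the columns of $\Pi_S$ be an orthonormal basis of that kernel. For $i\in S$, let $g_{S,i}$ be the squared distance from row $i$ of $X$ to the span of the other rows in $S$. The column of $A_S^+$ with index $i$ lies in the range of $\Pi_{S\setminus i}$ and has squared norm $1/(\theta_ig_{S,i})$. In particular,
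\begin{equation}\label{eq:neg}
\Tr(A_SA_S^H)^{-1}=\|A_S^+\|_F^2=\sum_{i\in S}\frac1{\theta_ig_{S,i}} .
\end{equation}
Given the noise and the other rows, $g=g_{S,i}$ is the squared norm of a shifted standard Gaussian vector in $\C^{b_S+1}$. Its law is a Poisson mixture of Gamma laws with integer shapes at least $b_S+1$. So its density is at most $1$, and $\E g^{-r}\le\Gamma(b_S+1-r)/\Gamma(b_S+1)$ for $0<r<b_S+1$. This gives $\E g^{-1/2}\le\sqrt\pi$ and
\begin{equation}\label{eq:mom}
\E g^{-1}\le\frac1{b_S},\quad \|g^{-1}\|_{L^{3/2}}\le\frac C{b_S}\quad(b_S\ge1),\qquad
\|g^{-1}\|_{L^2}\le\frac{\sqrt2}{b_S}\quad(b_S\ge2).
\end{equation}

\subsection{Missed Directions}

\begin{lemma}[Linear Bound on Misses]\label{lem:miss}
For every fixed noise and every $t\ge0$, $\E J^-(t)\le(1+C\eta)\,tT$.
\end{lemma}

\begin{proof}
Let $h_1\le\dots\le h_k$ be the eigenvalues of $H=AA^H$. Put $N(t)=\#\{r:h_r\le t\}$. Let $R(x)$ be the largest $r$ with $h_r\le x(b+r)$, or $0$ if there is none. If $J^-(t)=r\ge1$, the score first falls to $t$ or below at $j=k-r+1$. Since $H$ is a principal submatrix of $YY^H$, interlacing gives $h_r\le y_j\le t\max\{1,\eta(b+r)\}$. Hence
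\[
J^-(t)\le N(t)+R(\eta t).
\]

\textit{The bound $\E N(t)\le tT$.} Condition on all rows but the $i$th, and on the component of row $i$ in their span. Then $H=H_0+\gamma e_ie_i^H$, where $H_0$ is fixed and $\gamma=\theta_ig$ has density at most $1/\theta_i$. Spectral averaging gives
\[
\int_{\mathbb R}e_i^H\mathbf{1}_{[0,t]}(H_0+\gamma e_ie_i^H)\,e_i\,d\gamma\le t.
\]
Indeed, each eigenvalue increases with $\gamma$ at a speed equal to the squared overlap of its eigenvector with $e_i$, and by interlacing the eigenvalues sweep intervals with disjoint interiors. So the $i$th diagonal entry of $\mathbf{1}_{[0,t]}(H)$ has mean at most $t/\theta_i$. Now sum over $i$.

\textit{The bound $\E R(x)\le CxT$.} Let $\bar b=\max\{b,1\}$ and $r=R(x)$. If $r\le4\bar b$, then $r\le N(5x\bar b)$. This has mean at most $5xT$. For $b=0$ use the previous step, and for $b\ge1$ use $N(t)\le t\Tr H^{-1}$ with~\eqref{eq:neg} and~\eqref{eq:mom}.

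If $r>4\bar b$, take the power of two $p\ge2$ with $2p<r\le4p$. Then $h_r\le5xp$. Let $S$ omit the first $p$ rows. By interlacing, $A_SA_S^H$ has at least $r-p>p$ eigenvalues that are at most $5xp$, so its inverse has trace at least $1/(5x)$. By~\eqref{eq:neg} and~\eqref{eq:mom}, that trace has $L^2$ norm at most $\sqrt2\,T/p$. The contribution to $\E R(x)$ is therefore at most
\[
\sum_{p=2,4,8,\dots}4p\,\min\{1,\,50(xT/p)^2\}\le CxT.\qedhere
\]
\end{proof}

\subsection{The Kernel of a Shifted Gaussian Matrix}

False alarms and rotation are governed by the restriction of $W$ to kernels of rows of $A$. These kernels depend on the noise through $B$. The relative entropy between the laws of $Z+B$ and $Z$ is $\|B\|_F^2$. The next lemma shows that for one random kernel vector the corresponding cost is smaller by a factor of order $n$.

\begin{lemma}[Kernel Delocalization]\label{lem:ker}
Let $X=Z+B$ be $r\times n$, with $Z$ standard Gaussian, $B$ fixed and $0\le r<n$. Put $\kappa=2\|B\|_F^2/n$. A uniformly random unit vector $v\in\ker X$ has density at most $e^\kappa$ with respect to the uniform probability measure $du$ on the unit sphere of $\C^n$.

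Consequently, if $\Pi$ is an orthonormal basis of $\ker X$, $W$ is fixed, $\alpha>0$ and $0<\eta<1$, then
\begin{align}
\E\exp\Bigl(\frac{\alpha\|W\Pi\|_F^2}{n-r}\Bigr)&\le e^\kappa\int e^{\alpha\|Wu\|^2}du,\label{eq:kF}\\
\E\exp\bigl((1-\eta)\alpha\|W\Pi\|^2\bigr)&\le\eta^{-(n-r)}e^\kappa\int e^{\alpha\|Wu\|^2}du.\label{eq:kop}
\end{align}
\end{lemma}

\begin{proof}
The density claim is trivial for $r=0$. Otherwise append independent standard Gaussian rows until there are $q=n-1$ rows. The new kernel is a uniformly random line in the old one, so we may assume $r=q\ge1$.

The kernel of $Z$ is a uniformly random line. Fix a unit vector $u$ and an orthonormal basis $V$ of $u^\perp$. Given $\ker Z=\C u$, we have $Z=Z'V^H$, where $Z'$ has density $|\det Z'|^2/q!$ with respect to the $q\times q$ standard Gaussian law. To see this, compare polar decompositions. In both descriptions the Gram matrix $H$ has density proportional to $\det(H)e^{-\Tr H}$, and the other factor is independent of $H$ and uniform.

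The law of $Z+B$ has density $\exp(2\re\Tr B^HZ-\|B\|_F^2)$ with respect to that of $Z$. Take the conditional mean of this density and complete the square. The density of $v$ at $u$ is found to be
\[
e^{-\|Bu\|^2}\,\E|\det(Z''+BV)|^2/q!,
\]
where $Z''$ is $q\times q$ standard Gaussian. By unitary invariance we may take $BV$ diagonal, with squared singular values $\beta_1,\dots,\beta_q$ of mean $\bar\beta$. Expand the determinant in principal minors of $Z''$. Distinct minors are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. Maclaurin's inequality now gives
\[
\frac{\E|\det(Z''+BV)|^2}{q!}=\sum_{j=0}^q\frac{(q-j)!}{q!}\sum_{|S|=j}\prod_{i\in S}\beta_i
\le\sum_{j=0}^q\frac{\bar\beta^j}{j!}\le e^{\bar\beta}\le e^\kappa .
\]

Given $X$, the mean of $\|Wv\|^2$ is $\|W\Pi\|_F^2/(n-r)$, so Jensen's inequality gives~\eqref{eq:kF}. Given $X$, the squared overlap of $\Pi^Hv$ with a top right singular vector of $W\Pi$ is at least $1-\eta$ with probability $\eta^{n-r-1}$. On that event $\|Wv\|^2\ge(1-\eta)\|W\Pi\|^2$. This gives~\eqref{eq:kop}.
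\end{proof}

\subsection{Perturbation Without a Gap}

\begin{lemma}[Restriction to the Kernel]\label{lem:pert}
Let $p\ge0$ be an integer. Let $S$ omit at most $p$ rows of $A$, with $b_S\ge1$, and let $W=W'+W''$ with $\rank W''\le p$.
\begin{enumerate}
\item[(i)] For $i\ge1$, $y_{k+p+i}\le s_i(W'\Pi_S)^2$, where $y_j=0$ for $j>m$.
\item[(ii)] If $\|W'\Pi_{S\setminus i}\|^2$ has $L^3$ norm at most $\gamma b_S$ for every $i\in S$, then $\E(\Delta-3p)_+\le C\gamma T$.
\end{enumerate}
The noise may be fixed or random.
\end{lemma}

\begin{proof}
\textit{Part (i).} Consider the vectors $v\in\ker A_S$ that are annihilated by the omitted rows and by $W''$, and for which $\Pi_S^Hv$ is orthogonal to the first $i-1$ right singular vectors of $W'\Pi_S$. They form a subspace of codimension at most $k+p+i-1$ in $\C^n$. On it, $\|Yv\|=\|W'v\|\le s_i(W'\Pi_S)\|v\|$. Apply the Courant--Fischer theorem.

\textit{Part (ii).} In the span of the $u_j$ with $j>k+p$, take the vectors that vanish on the omitted coordinates and whose last $a$ coordinates are annihilated by $W''^H$. This subspace has codimension at most $3p$ in the span of the $u_j$ with $j>k$. Let $Q$ be an orthonormal basis of it. Let $Q_1$ consist of its rows in $S$ and $Q_2$ of its last $a$ rows. Then $\Delta\le3p+\|Q_1\|_F^2$.

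From $Y^HQ=A_S^HQ_1+W'^HQ_2$ we obtain
\[
Q_1=(A_S^+)^HY^HQ-(W'A_S^+)^HQ_2.
\]
Part (i) gives $\|Y^HQ\|\le\|W'\Pi_S\|$, which is at most $\|W'\Pi_{S\setminus i}\|$ for every $i\in S$. By the description of the columns of $A_S^+$,
\[
\|Q_1\|_F^2\le4\sum_{i\in S}\frac{\|W'\Pi_{S\setminus i}\|^2}{\theta_i\,g_{S,i}} .
\]
H\"older's inequality with exponents $3$ and $3/2$, together with~\eqref{eq:mom}, completes the proof.
\end{proof}

\section{The Sharp Replacement Theorem}\label{sec:main}

\begin{theorem}[Sharp Replacement Theorem]\label{thm:main}
Let $\rho$ be a unitary representation of a finite group, assume Conditions~\ref{c1} and~\ref{c2}, and let $\hat\U$ be the reranked estimator.
\begin{enumerate}
\item[(i)] \textbf{(Consistency)} For any fixed signals whose orbits span $\U$, $\hat\U\to\U$ as $\mathbf{n}\to\mathbf{0}$.
\item[(ii)] \textbf{(Arbitrary noise)} For a matched Gaussian signal and any noise independent of it,
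\[
\E\Err\le\frac{C}{\sqrt{\eta\,\SNR}} .
\]
\item[(iii)] \textbf{(Sharp rate)} Suppose in addition that the noise is $\sigma$-sub-Gaussian, that $\theta\ge1$, and that $m_\lambda\le Ld_\lambda$ for all $\lambda$. Then
\[
\E\Err\le\frac{(1+C\eta)\,\ell+C\eta^{-2}}{\theta}.
\]
In particular, for every transitive action, one observation and $\eta=\ell^{-1/3}/2$ give $\E\Err\le(\ell+C\ell^{2/3})/\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call the $K$ eigenvectors $u_{\lambda,j}\otimes e_i$ with $j\le k_\lambda$ \emph{proper}, and the others \emph{spurious}. Let $J$ be the number of spurious vectors selected. It equals the number of proper vectors rejected, and
\begin{equation}\label{eq:split}
K\Err\le J+\sum_\lambda d_\lambda\Delta_\lambda .
\end{equation}
For any $t>0$, either all rejected proper vectors have score at most $t$, or all selected spurious vectors have score above $t$. Hence
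\begin{equation}\label{eq:J}
J\le\sum_\lambda d_\lambda\bigl(J^-_\lambda(t)+J^+_\lambda(t)\bigr).
\end{equation}

\textit{Part (i).} The orbits span the range of the noiseless $\mathbf{F}_G$. By~\eqref{eq:block}, the noiseless $Y_\lambda$ therefore has range $\U_\lambda$. As the noise vanishes, proper scores have positive limits, spurious scores tend to zero, and $\Delta_\lambda\to0$. Now use~\eqref{eq:split}.

\medskip
\textit{Part (ii).} Hold the noise fixed. In one block put
\[
\nu=\frac{\|W_0\|_F^2+\|W\|_F^2}{n},\qquad \omega=\sqrt{\nu T}.
\]
We shall prove
\begin{equation}\label{eq:goal}
\E J^+(t)\le4\omega+\frac{C\nu}{\eta t},\qquad \E\Delta\le C\omega .
\end{equation}
Both are trivial if $\nu=0$, so assume $\nu>0$.

\textit{Step 1: trimming.} Let $p\ge0$ be an integer with $p+1>\omega$. Let $S$ omit the $\min\{p,k\}$ rows with the smallest $\theta_i$. The remaining rows have $\theta_i^{-1}\le T/(p+1)$. So for any subset of them, the constant of Lemma~\ref{lem:ker} satisfies
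\[
\kappa\le2\nu T/(p+1)\le2(p+1).
\]
Obtain $W'$ from $W$ by removing the $p$ leading terms of its singular value decomposition. Then $\|W'\|^2\le n\nu/(p+1)$.

Put $\alpha=(p+1)/(2\nu)$ and $\Omega=\alpha W'^HW'/n$. We have $\|\Omega\|\le1/2$ and $\Tr\Omega\le(p+1)/2$. For a standard Gaussian vector $\zeta\in\C^n$, Jensen's inequality in the variable $\|\zeta\|^2$ gives
\[
\int e^{\alpha\|W'u\|^2}du\le\E e^{\zeta^H\Omega\zeta}=\det(I-\Omega)^{-1}\le e^{p+1}.
\]
Apply~\eqref{eq:kF}, and~\eqref{eq:kop} with $1/2$ in place of $\eta$. For every $S'\subseteq S$ with $b_{S'}\ge1$ we obtain
\begin{equation}\label{eq:trim}
\E\|W'\Pi_{S'}\|_F^2\le6\nu\,b_{S'},\qquad
\bigl\|\,\|W'\Pi_{S'}\|^2\bigr\|_{L^3}\le C\nu\,\frac{b_{S'}+p+1}{p+1}.
\end{equation}
Unless stated otherwise, we take $p=\lfloor\omega\rfloor$.

\textit{Step 2: false alarms.} Since $\rank Y\le n$, we have $J^+(t)\le b$, so assume $b\ge1$. Suppose that $r=J^+(t)>4p$, and put $j=k+\lceil r/2\rceil$. Then
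\[
n-j+1\ge b/2\ge b_S/4,\qquad j-k-p\ge r/4 .
\]
Since $z_j>t$, Lemma~\ref{lem:pert}(i) gives $\eta tb_S/4\le y_j\le4\|W'\Pi_S\|_F^2/r$. In all cases, therefore,
\[
J^+(t)\le4p+\frac{16\|W'\Pi_S\|_F^2}{\eta t\,b_S}.
\]
With~\eqref{eq:trim}, this is the first bound in~\eqref{eq:goal}.

\textit{Step 3: rotation.} If $p\ge k$, then $\Delta\le k\le\omega$. Otherwise $b_S=b+p$. If this is at least $1$, then~\eqref{eq:trim} allows us to apply Lemma~\ref{lem:pert}(ii) with $\gamma=C\nu/(p+1)$. Thus $\E\Delta\le3p+C\omega^2/(p+1)\le C\omega$.

There remains the case $b=0$ and $\omega<1$. The same argument with $p=1$ gives $\E(\Delta-3)_+\le C\omega^2$. Moreover $A$ is invertible and $Y^Hu_j=0$ for $j>k$. As in the proof of Lemma~\ref{lem:pert}(ii), it follows that $\Delta\le\|WA^{-1}\|_F^2$. Hence $\min\{\Delta,3\}\le\sqrt3\,\|WA^{-1}\|_F$.

For a fixed unit vector $w$, multiply $X$ on the left by a unitary matrix that sends $w$ to $e_1$. This preserves the law of $Z$ and the norm $\|B\|_F$. The vector $X^{-1}w$ spans the kernel of the last $n-1$ rows of the rotated matrix. Its norm is $g^{-1/2}$, where $g$ is the squared distance from the first row to the span of the others. Step 1 with $p=0$ applies to these $n-1$ rows, because their $\kappa$ is at most $2$. Therefore $\E\|WX^{-1}w\|\le\sqrt{6\pi\nu}$. The first and second moments of the norm of a centered Gaussian vector are equivalent, so for an independent standard Gaussian vector $\zeta$,
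\[
\E\|WA^{-1}\|_F\le C\,\E\|WX^{-1}D^{-1}\zeta\|\le C\sqrt\nu\;\E\|D^{-1}\zeta\|\le C\omega .
\]
This completes the proof of~\eqref{eq:goal}.

\textit{Step 4: summation.} Put $\bar\nu=\sum_\lambda d_\lambda\nu_\lambda=\|\mathbf{n}\|^2/L$ and $\bar T=\Tr\mathbf{R}_s^+$. By Cauchy--Schwarz, $\sum_\lambda d_\lambda\omega_\lambda\le(\bar\nu\bar T)^{1/2}$. Combining~\eqref{eq:split}--\eqref{eq:goal} with Lemma~\ref{lem:miss} gives
\[
K\,\E[\Err\mid\mathbf{n}]\le C\Bigl(t\bar T+\frac{\bar\nu}{\eta t}+(\bar\nu\bar T)^{1/2}\Bigr).
\]
The infimum over $t>0$ is at most $C(\bar\nu\bar T/\eta)^{1/2}$. Average over the noise by Jensen's inequality.

\medskip
\textit{Part (iii).} Rescale so that $\sigma=1$. Then $\sum_\lambda d_\lambda T_\lambda=K/\theta$, and $a\le b$ in every block.

\textit{Step 1: noise on the kernel.} For $0\preceq\Omega\prec I$ and an independent standard Gaussian vector $\zeta$,
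\[
\E e^{\mathbf{n}^H\Omega\mathbf{n}}=\E e^{2\re\,\zeta^H\Omega^{1/2}\mathbf{n}}\le\E e^{\zeta^H\Omega\zeta}=\det(I-\Omega)^{-1}.
\]
In particular, $\E e^{(1-\eta)\|Wu\|^2}\le\eta^{-a}$ for every unit vector $u$. If $T\le\eta n/4$, then $\kappa=2\|B\|_F^2/n$ satisfies
\[
\E e^{\kappa/\eta}\le\prod_{i=1}^k\Bigl(1-\frac2{\eta n\theta_i}\Bigr)^{-n}\le e^{4T/\eta}.
\]
Apply~\eqref{eq:kop} with $\alpha=(1-\eta)^2$, conditionally on the noise. Then average, using H\"older's inequality with exponents $1/(1-\eta)$ and $1/\eta$. For every $S$ with $b_S\ge1$ this gives
\begin{equation}\label{eq:dec}
\E\exp\bigl((1-\eta)^3\|W\Pi_S\|^2\bigr)\le\eta^{-(a+b_S)}e^{4T}\qquad\text{if }T\le\eta n/4 .
\end{equation}

\textit{Step 2: rotation.} If $T\ge b/8$, then $\Delta\le a\le b\le8T$. Otherwise $b\ge1$, and~\eqref{eq:dec} holds with $1/2$ in place of $\eta$. Lemma~\ref{lem:pert}(ii) then applies with $p=0$ and $\gamma=C$. In both cases $\E\Delta\le CT$, so
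\begin{equation}\label{eq:rot}
\sum_\lambda d_\lambda\,\E\Delta_\lambda\le CK/\theta .
\end{equation}

\textit{Step 3: spurious scores.} Call a block \emph{good} if $a\ge1$ and $T\le\eta b/4$. Any other block has $a\le4T/\eta$. So the blocks that are not good contain at most $4K/(\eta\theta)$ spurious vectors in total.

In a good block let $\xi=z_{k+1}$ be the largest spurious score, and put $w=\max\{1,\eta b\}$. Lemma~\ref{lem:pert}(i) gives $w\xi\le\|W\Pi_{\{1,\dots,k\}}\|^2$. Also
\[
(a+b)\log(1/\eta)+4T\le3b/\eta\le3w/\eta^2.
\]
By~\eqref{eq:dec} and Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr\bigl[(1-\eta)^3\xi>3\eta^{-2}+x\bigr]\le e^{-wx}\le e^{-x}\qquad(x\ge0).
\end{equation}

\textit{Step 4: selection.} Put $t_0=(1-\eta)^{-3}(\ell+3\eta^{-2})$. We claim that
\begin{equation}\label{eq:sel}
\E J\le\bigl((1+C\eta)t_0+5/\eta\bigr)K/\theta .
\end{equation}
Suppose first that $\theta\le K$. By~\eqref{eq:tail}, the good blocks contribute at most $Me^{-\ell}\le K/\theta$ to $\sum_\lambda d_\lambda\E J^+_\lambda(t_0)$. The claim follows from~\eqref{eq:J} and Lemma~\ref{lem:miss}.

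Suppose next that $\theta>K$, so that $\ell=1+\log M$. Let $t_\lambda$ be the maximum of $\xi_\mu$ over the good blocks $\mu\ne\lambda$, or zero if there are none. A union bound in~\eqref{eq:tail}, followed by integration, gives $\E t_\lambda\le t_0$.

If a spurious vector of a good block $\mu$ is selected, then all proper vectors of $\mu$ are selected. Every rejected proper vector then lies in some block $\lambda\ne\mu$ and has score at most $t_\lambda$. Consequently
\[
J\le\frac{4K}{\eta\theta}+\sum_\lambda d_\lambda J^-_\lambda(t_\lambda).
\]
Given the noise, the blocks are independent, so $t_\lambda$ is independent of $Y_\lambda$. Lemma~\ref{lem:miss} now gives~\eqref{eq:sel}.

Finally, combine~\eqref{eq:split},~\eqref{eq:rot} and~\eqref{eq:sel}. The statement on transitive actions follows from Remark~\ref{rem:trans}.
\end{proof}

\begin{remark}[Unmatched Signal Covariance]\label{rem:shift}
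In white Gaussian noise, parts (ii) and (iii) remain valid when arbitrary vectors of $\U$, independent of the Gaussian signal and the noise, are added to the signals. Conditioning on them changes only $B$, which is arbitrary in Lemmas~\ref{lem:miss} and~\ref{lem:pert}. Moreover $W$ may be multiplied on the right by an independent Haar unitary without changing the joint law, and averaging over that unitary gives~\eqref{eq:kF} and~\eqref{eq:kop} with $\kappa=0$. Thus in white noise any Gaussian signal in $\U$ with covariance at least $\theta\sigma^2\mathbf{P}$ obeys the bounds for $\mathbf{R}_s=\theta\sigma^2\mathbf{P}$, whether or not its covariance commutes with $\rho$.
\end{remark}

\section{Optimality}\label{sec:opt}

In this section $L=1$, and white noise has unit variance. We use the Marchenko--Pastur theorem~\cite{mp} in the following form. For an $n\times n$ standard Gaussian matrix $Z$, the empirical law of the singular values of $Z/\sqrt n$ converges in probability to the law with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. This law gives mass greater than $x/2$ to $[0,x]$ for $0<x\le1$, and mass greater than $0.39$ to $[1,2]$. We also use that the affine group $\mathrm{Aff}(\mathbb F_p)$ has an irreducible representation of dimension $p-1$.

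\subsection{Lower Bounds for Every Estimator}

\begin{theorem}[Converse]\label{thm:converse}
\leavevmode
\begin{enumerate}
\item[(i)] \textbf{(Leading constant)} Let $\mathbb Z_M$ act by shifts. Let $K\le M/2$, $\theta\ge1$ and $\mathbf{R}_s=\theta\mathbf{P}$, with white Gaussian noise. For every estimator there is an invariant $\U$ with
\[
\E\Err\ge\Bigl(1-\frac C\ell\Bigr)\Bigl(1-\exp\Bigl(-\frac{\ell-2\log\ell}{1+\theta}\Bigr)\Bigr).
\]
\item[(ii)] \textbf{(Large multiplicities)} For every $\theta\ge1$ there is a representation with $M=2K$ such that, with $\mathbf{R}_s=\theta\mathbf{P}$ and white Gaussian noise, every estimator has $\E\Err\ge c/\sqrt{\SNR}$ for some $\U$ satisfying Conditions~\ref{c1} and~\ref{c2}.
\item[(iii)] \textbf{(General noise)} Let $\gamma\ge2$, and let $\mathbb Z_{2K}$ act by shifts, with $K$ sufficiently large and $\mathbf{R}_s=\mathbf{P}$. Every estimator has $\E\Err\ge c/\sqrt\gamma$ for some invariant $\U$ and some noise, independent of the signal, with $\SNR\ge\gamma$.
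\end{enumerate}
\end{theorem}

\begin{proof}
We bound Bayes risks from below. Since $K\Err=K-\Tr(\hat{\mathbf{P}}\mathbf{P})$, a Bayes estimator is a leading $K$-dimensional eigenspace of the posterior mean of $\mathbf{P}$.

\textit{Part (i).} Let $\U$ be spanned by a uniformly random set $S$ of $K$ Fourier vectors. Given $S$, the periodogram values $y_i$ are independent exponential variables, with mean $1+\theta$ on $S$ and mean $1$ elsewhere. The posterior of $S$ is proportional to $\exp(\beta\sum_{i\in S}y_i)$, where $\beta=\theta/(1+\theta)$. The posterior inclusion probabilities are thus ordered as the $y_i$ are, and the Bayes rule selects the $K$ largest values. Its risk is the probability that a given $i\in S$ is rejected.

Put $t=\ell-2\log\ell\in(0,\ell]$. Let $N_1$ count the other members of $S$ with $y_j\le t$, and let $N_0$ count the indices outside $S$ with $y_j>t$. The index $i$ is rejected if $y_i\le t$ and $N_0>N_1$, and these two events are independent. The variable $N_0$ is binomial, and
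\[
\E N_0\ge\tfrac12Me^{-t}=\frac{\ell^2}{2e}\max\{1,K/\theta\},\qquad \E N_1\le K\ell/\theta .
\]
Apply Chebyshev's inequality to $N_0$ and Markov's inequality to $N_1$, both at the level $\E N_0/2$. This gives $\Pr[N_0\le N_1]\le C/\ell$, as required.

\textit{Part (ii).} Take $2n$ copies of an irreducible representation of dimension $n$. Let $\mathbf{P}=P\otimes I_n$, where $P$ is a uniformly random projector of rank $n$ on $\C^{2n}$. Then $K=n^2$ and $\SNR=\theta/2$. The posterior density of $P$ is proportional to $\exp(\beta\Tr PYY^H)$.

Work in an eigenbasis of $YY^H$, whose eigenvalues satisfy $y_l=0$ for $l>n$. By symmetry, the posterior mean of $P$ is diagonal, with entries $\pi_1,\dots,\pi_n$ followed by $n$ equal entries $\pi_0$. The prior is invariant under $P\mapsto e^{t\Xi}Pe^{-t\Xi}$ for skew-Hermitian $\Xi$. Differentiating gives
\[
\E\bigl[\,[\Xi,P]_{jl}+\beta P_{jl}\Tr([\Xi,P]YY^H)\mid Y\bigr]=0.
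\]
By complex linearity this holds for every $\Xi$. Taking $\Xi=e_je_l^H$ with $j\le n<l$ gives
\[
\pi_j-\pi_0=\beta y_j\,\E[\,|P_{jl}|^2\mid Y].
\]
Hence $\pi_j\ge\pi_0$, and $\pi_0\le1/2$ because $\Tr P=n$. Sum over $l>n$ and use $\sum_{l\ne j}|P_{jl}|^2\le1-P_{jj}$. This gives $n(\pi_j-\pi_0)\le y_j(1-\pi_j)$, and so $1-\pi_j\ge n/(2(n+y_j))$. The Bayes risk is therefore
\[
\frac1n\,\E\sum_{j\le n}(1-\pi_j)\ge\tfrac12\,\E\Tr(nI+Y^HY)^{-1}.
\]
In law, $Y^HY=(1+\theta)Z^HZ+W^HW$ with independent $n\times n$ standard Gaussian matrices. By convexity we may replace $W^HW$ by its mean $nI$ in the lower bound. Each singular value of $Z/\sqrt n$ below $(1+\theta)^{-1/2}$ then contributes at least $1/(3n)$ to the trace. For large $n$, the risk is at least $1/(12\sqrt{1+\theta})$.

\textit{Part (iii).} Choose $S$ as in part (i), and put $\varepsilon=\sqrt{2/\gamma}$. Let the Fourier coefficients of the noise vanish on $S$. Elsewhere let them be independent copies of $\zeta\mathbf{1}\{|\zeta|^2\le\varepsilon\}$, with $\zeta\sim\mathcal{CN}(0,1)$. Then $\E\|\mathbf{n}\|^2\le K\varepsilon^2/2$, so $\SNR\ge\gamma$.

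Let $N_1$ and $N_0$ count the indices inside and outside $S$ with $0<y_i\le\varepsilon$. The data determine both counts. Under the posterior, the signal indices form a uniformly random $N_1$-subset of these $N_0+N_1$ indices. The Bayes risk is thus $K^{-1}\E[N_0N_1/(N_0+N_1)]$, with $0/0=0$. As $K\to\infty$, this tends to $(1-e^{-\varepsilon})/2>\varepsilon/4$.
\end{proof}

\begin{remark}[The Minimax Risk]
Let $K\le M/2$, $\ell\to\infty$ and $\ell/\theta\to0$. By Theorems~\ref{thm:main}(iii) and~\ref{thm:converse}(i), the largest minimax risk among transitive groups of degree $M$ is $(1+o(1))\ell/\theta$. It is attained by the cyclic group in white Gaussian noise. Parts (ii) and (iii) of Theorem~\ref{thm:converse} each show that Theorem~\ref{thm:main}(ii) has the optimal order. They also show that the faster rate needs both the multiplicity condition and control of more than the total noise power.
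\end{remark}

\subsection{Why the Eigenvalue Order Fails}

\begin{proposition}[Error of the Leading Eigenvectors]\label{prop:plain}
Let $\rho$ be the regular representation of $\mathbb Z_2\times\mathrm{Aff}(\mathbb F_p)$. Let $\U$ be the isotypic component of one of its two irreducible representations of dimension $d=p-1$, so that $K=d^2$ and $M/K\to2$ as $p\to\infty$. Let $\Err_0$ be the error of the $K$ leading eigenvectors of $\mathbf{F}_G$.
\begin{enumerate}
\item[(i)] With $\mathbf{R}_s=\theta\mathbf{P}$, $\theta\ge1$, and white Gaussian noise,
\[
\liminf_{p\to\infty}\E\Err_0\ge\frac1{2\sqrt{1+\theta}}.
\]
\item[(ii)] With $\mathbf{R}_s=\mathbf{P}$ and any $\gamma\ge2$, there are deterministic noise vectors with $\SNR\to\gamma$ and
\[
\liminf_{p\to\infty}\E\Err_0\ge(4\gamma)^{-1/3}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:block}, $\mathbf{F}_G$ preserves $\U$ and $\U^\perp$. For any $x>0$, $K\Err_0$ is therefore at least the smaller of two counts: the eigenvalues on $\U$ that are below $x$, and the eigenvalues on $\U^\perp$ that are at least $x$.

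\textit{Part (i).} The eigenvalues on $\U$ are those of $(1+\theta)ZZ^H/d$. On the other large component they are those of $Z'Z'^H/d$. Here $Z$ and $Z'$ are $d\times d$ standard Gaussian, and each eigenvalue is repeated $d$ times. Take $x=1$. The two counts, divided by $K$, have limits exceeding $1/(2\sqrt{1+\theta})$ and $0.39$, respectively.

\textit{Part (ii).} Put $\varepsilon=(4\gamma)^{-1/3}\le1/2$. Place the noise in the other large component, as a matrix with $\lceil\varepsilon d\rceil$ nonzero singular values, all equal to $2\varepsilon\sqrt d$. Then $\SNR\to1/(4\varepsilon^3)=\gamma$. Take $x=4\varepsilon^2$. Both counts, divided by $K$, have limits at least $\varepsilon$.
\end{proof}

In these two examples the reranked estimator with $\eta=1/2$ has error $O(\theta^{-1}\log(e\theta))$ and $O(\gamma^{-1/2})$, respectively.

\section{Discussion}\label{sec:disc}

\subsection{The Effect of Reranking}

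In a square $n\times n$ block filled by a signal of strength $\theta$, the $r$th smallest eigenvalue of $YY^H$ is of order $\theta r^2/n$. A block of white noise has eigenvalues of order $n$. A direct comparison loses about $n/\sqrt\theta$ signal directions. Once the stronger directions have been accepted, however, only an $r\times r$ problem remains, and its noise level is of order $r$. Comparison with that level loses about $n/\theta$ directions. Lemma~\ref{lem:ker} shows that the reduced noise level survives when the noise has no symmetry of its own.

\subsection{Scope}

The group and the dimension $K$ are assumed known, as in the original theorem. The rates are proved for Gaussian signals, with the extension in Remark~\ref{rem:shift}. Some nondegeneracy assumption is unavoidable, since the orbit of a fixed signal can be arbitrarily close to a proper subspace of $\U$. The optimality statements are worst-case statements over groups, and a particular group may allow a smaller error.

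\section{Conclusion}\label{sec:conc}

One observation and a group suffice to estimate an invariant subspace, at a rate that is uniform over groups and needs no invariance of the noise. The optimal worst-case error is of order $\SNR^{-1/2}$ in general. For transitive actions in sub-Gaussian noise it is $(1+o(1))\ell/\theta$. The eigenvectors of the group-averaged estimator attain both rates when its eigenvalues are corrected for their remaining degrees of freedom before they are ranked.

\begin{thebibliography}{99}

\bibitem{thornton}
M.~A. Thornton, ``Algebraic diversity: Group-theoretic spectral estimation from single observations,'' arXiv:2604.03634, 2026.

\bibitem{andersson}
S. Andersson, ``Invariant normal models,'' \textit{Ann. Statist.}, vol.~3, 1975.

\bibitem{shah}
P. Shah and V. Chandrasekaran, ``Group symmetry and covariance regularization,'' \textit{Electron. J. Statist.}, vol.~6, 2012; arXiv:1111.7061.

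\bibitem{solo}
I. Soloveychik, D. Trushin, and A. Wiesel, ``Group symmetric robust covariance estimation,'' \textit{IEEE Trans. Signal Process.}, vol.~64, 2016; arXiv:1412.2345.

\bibitem{principles}
M.~A. Thornton, ``Algebraic diversity: Principles of a group-theoretic approach to signal processing,'' arXiv:2604.19983, 2026.

\bibitem{shrink}
M.~A. Thornton, ``Symmetry-aware convex shrinkage for high-dimensional covariance estimation,'' arXiv:2605.17111, 2026.

\bibitem{wedin}
P.-\AA. Wedin, ``Perturbation bounds in connection with singular value decomposition,'' \textit{BIT}, vol.~12, 1972.

\bibitem{caizhang}
T.~T. Cai and A. Zhang, ``Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics,'' \textit{Ann. Statist.}, vol.~46, 2018.

\bibitem{ovw}
S. O'Rourke, V. Vu, and K. Wang, ``Random perturbation of low rank matrices: Improving classical bounds,'' \textit{Linear Algebra Appl.}, vol.~540, 2018.

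\bibitem{vaswani}
N. Vaswani and P. Narayanamurthy, ``Finite sample guarantees for PCA in non-isotropic and data-dependent noise,'' in \textit{Proc. Allerton Conf.}, 2017.

\bibitem{malinowski}
E.~R. Malinowski, ``Theory of the distribution of error eigenvalues resulting from principal component analysis with applications to spectroscopic data,'' \textit{J. Chemometrics}, vol.~1, 1987.

\bibitem{kn}
S. Kritchman and B. Nadler, ``Non-parametric detection of the number of signals: Hypothesis testing and random matrix theory,'' \textit{IEEE Trans. Signal Process.}, vol.~57, 2009.

\bibitem{butucea}
C. Butucea, M. Ndaoud, N.~A. Stepanova, and A.~B. Tsybakov, ``Variable selection with Hamming loss,'' \textit{Ann. Statist.}, vol.~46, 2018.

\bibitem{wegner}
F. Wegner, ``Bounds on the density of states in disordered systems,'' \textit{Z. Phys. B}, vol.~44, 1981.

\bibitem{sst}
A. Sankar, D.~A. Spielman, and S.-H. Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \textit{SIAM J. Matrix Anal. Appl.}, vol.~28, 2006.

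\bibitem{bc}
P. B\"urgisser and F. Cucker, \textit{Condition: The Geometry of Numerical Algorithms}. Springer, 2013.

\bibitem{hkz}
D. Hsu, S.~M. Kakade, and T. Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \textit{Electron. Commun. Probab.}, vol.~17, 2012.

\bibitem{wahl}
M. Wahl, ``Lower bounds for invariant statistical models with applications to principal component analysis,'' arXiv:2005.06869, 2020.

\bibitem{mp}
V.~A. Marchenko and L.~A. Pastur, ``Distribution of eigenvalues for some sets of random matrices,'' \textit{Math. USSR-Sb.}, vol.~1, 1967.

\end{thebibliography}
\end{document}
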